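\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[sort&compress, numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Sparse Variance Contamination Model without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the detection boundaries obtained by Arias-Castro and Huang (2018) for a Gaussian sample in which a few observations have a different variance. All three lower bounds follow from one inequality, which involves a moment of order $p \in [1,2]$ of the density ratio, and one Gaussian integral. The argument uses no truncation and no tail estimate. We also show directly that the higher criticism attains these boundaries, without using its limiting null distribution.
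\end{abstract}

\section{Introduction} \label{sec:intro}

An effect that touches only a vanishing fraction of a sample may or may not be detectable. For a shift in mean, the dividing line was found by \citet{ingster}, and \citet{dj} showed that the higher criticism reaches it. \citet{ach} carried out the same program for a change in variance. The purpose of this note is to prove their results more simply.

Write $P = \cN(0,1)$ and $Q = \cN(0,\sigma^2)$ with $\sigma > 0$. We observe iid variables $X_1, \dots, X_n$ and test
\begin{equation}\label{problem}
\cH_0: X_i \sim P \qquad \text{against} \qquad \cH_1: X_i \sim (1-\eps) P + \eps Q.
\end{equation}
Throughout, $\eps = n^{-\beta}$ for a fixed $\beta \in (0,1)$, and $n$ is large enough that $\eps < 1/2$. The benchmark is the likelihood ratio test, which depends on $(\eps,\sigma)$. It is compared in \cite{ach} with three tests that do not.
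\begin{itemize}
\item The {\em chi-squared test} uses the statistic $|\sum_i X_i^2 - n|$.
\item The {\em extremes test} rejects if $\min_i |X_i|$ is too small or $\max_i |X_i|$ is too large, and spends half of its level on each event.
\item The {\em higher criticism test} uses the statistic
\begin{equation}\label{HC}
H = \sup_{x > 0} \frac{\sqrt{n}\, |F_n(x) - \Psi(x)|}{\sqrt{\Psi(x) \bar\Psi(x)}}.
\end{equation}
Here $F_n$ is the empirical distribution function of the $|X_i|$, $\Psi$ is their distribution function under $\cH_0$, and $\bar\Psi = 1-\Psi$.
\end{itemize}

The main result of \cite{ach} identifies the following detection boundaries.
\begin{enumerate}
\item[(a)] {\em Near zero} ($\sigma = n^{-\gamma}$): the boundary is $\gamma = 2\beta - 1$.
\item[(b)] {\em Near one} ($|\sigma - 1| = n^{-\gamma}$): the boundary is $\gamma = 1/2 - \beta$.
\item[(c)] {\em Away from zero and one} ($\sigma$ fixed, $\beta > 1/2$): the boundary is $\sigma = 1/\sqrt{1-\beta}$.
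\end{enumerate}
On one side of each boundary all tests fail (Theorems~\ref{thm:zero}--\ref{thm:fixed}), and on the other side the higher criticism succeeds (Proposition~\ref{prp:hc}). We prove these statements in full, with their original numbering. We also give short proofs of the two side results on the chi-squared and extremes tests, on which the main result does not depend.

Among the lower bounds, the difficulty lies in (c). The second moment method settles (a) and (b), but the likelihood ratio has infinite variance once $\sigma^2 \ge 2$. The remedy in \cite{ach} is to truncate at $\sqrt{2\log n}$ and then estimate two moments of the truncated ratio. Case (c) is also contained in the earlier work of \citet{cjj}, and it follows from several general theories. \citet{cw} compute the exponent of the Hellinger distance as the solution of a variational problem. \citet{kotekal} obtains the boundary from a large deviation principle, with a moment of order above one serving as a regularity condition. \citet{ditzhaus} reduce the question to the limits of two truncated moments. Each of these routes has to find out which values of the likelihood ratio matter at sample size $n$.

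Our proof has no such step. It rests on the observation that
\[
\sigma < 1/\sqrt{1-\beta} \quad \Longleftrightarrow \quad {\rm d}Q/{\rm d}P \in L^{1/\beta}(P).
\]
We bound the risk in terms of a moment of order $p \in [1,2]$. Taking $p = 2$ gives (a) and (b), by the same calculation as in \cite{ach}. Taking $p$ just above $1/\beta$ gives (c), and there the moment is a constant, so nothing is left to estimate. The idea of using a divergence whose integrand is quadratic near zero and linear at infinity comes from \cite{cw}. Bounding such an integrand by a $p$th power is a classical device for sums with infinite variance, in the spirit of \citet{vbe}. What we add is that this bound is already sharp enough to give the detection boundary.

\section{The likelihood ratio test} \label{sec:lr}

Let $\P_0$ and $\P_1$ be the laws of the sample under the two hypotheses. The risk of a test is $\P_0(\text{reject}) + \P_1(\text{accept})$. A test is {\em asymptotically powerful} if its risk tends to $0$ for some choice of critical values, and {\em asymptotically powerless} if its risk is at least $1 - o(1)$ for every choice. The smallest possible risk is $1 - \TV(\P_0,\P_1)$, where $\TV$ is the total variation distance, and the likelihood ratio test attains it.

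Let $R = ({\rm d}Q/{\rm d}P)(X_1)$.

\begin{lem}\label{lem:main}
For every $p \in [1,2]$,
\begin{equation}\label{main}
2 \TV(\P_0,\P_1)^2 \le n \eps^p \E_0 |R-1|^p.
\end{equation}
\end{lem}

\begin{proof}
For $u \ge -1/2$ we have $u - \log(1+u) \le |u|^p$. When $u \ge 1$, the left side is at most $u \le u^p$. When $u \le 1$, it is at most $u^2 \le |u|^p$, because $u^2 - u + \log(1+u)$ vanishes at $0$ and its derivative $u(1+2u)/(1+u)$ has the sign of $u$.

The likelihood ratio of one observation is $1+U$, where $U = \eps(R-1) \ge -1/2$ and $\E_0 U = 0$. Pinsker's inequality $2\TV^2 \le \KL$ \cite[Lemma~2.5]{tsybakov}, where $\KL$ is the Kullback--Leibler divergence, therefore gives
\[
2\TV(\P_0,\P_1)^2 \le \KL(\P_0 \,\|\, \P_1) = -n \E_0 \log(1+U) = n \E_0[U - \log(1+U)] \le n \E_0|U|^p. \qedhere
\]
\end{proof}

So all tests are asymptotically powerless as soon as the right side of \eqref{main} tends to $0$ for some $p \in [1,2]$. In our model, $R = \sigma^{-1} \exp\{(1-\sigma^{-2}) X_1^2/2\}$. Since $\E_0 \exp(\lambda X_1^2/2) = (1-\lambda)^{-1/2}$ for $\lambda < 1$, we have for any $p \ge 1$
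\begin{equation}\label{moment}
\E_0 R^p = \frac{\sigma^{1-p}}{\sqrt{p - (p-1)\sigma^2}} \qquad \text{if } \sigma^2 (1 - 1/p) < 1,
\end{equation}
and the moment is infinite otherwise.

\subsection{Near zero}

\begin{thm}\label{thm:zero}
Let $\sigma = n^{-\gamma}$ with $\gamma > 0$ fixed. If $\gamma < 2\beta - 1$, every test for \eqref{problem} is asymptotically powerless.
\end{thm}

\begin{proof}
Take $p = 2$. By \eqref{moment}, $\E_0 (R-1)^2 \le \E_0 R^2 \le 1/\sigma$, so the right side of \eqref{main} is at most $n^{1-2\beta+\gamma} \to 0$.
\end{proof}

\subsection{Near one}

\begin{thm}\label{thm:one}
Let $|\sigma - 1| = n^{-\gamma}$ with $\gamma > 0$ fixed. If $\gamma > 1/2 - \beta$, every test for \eqref{problem} is asymptotically powerless.
\end{thm}

\begin{proof}
Take $p = 2$. By \eqref{moment}, $\E_0 (R-1)^2 = [1 - (\sigma^2-1)^2]^{-1/2} - 1 = O(n^{-2\gamma})$, so the right side of \eqref{main} is $O(n^{1-2\beta-2\gamma}) \to 0$.
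\end{proof}

\subsection{Away from zero and one}

\begin{thm}\label{thm:fixed}
Let $\sigma > 0$ be fixed. If $\beta > 1/2$ and $\sigma < 1/\sqrt{1-\beta}$, every test for \eqref{problem} is asymptotically powerless.
\end{thm}

\begin{proof}
Since $1/\beta < 2$ and $\sigma^2(1-\beta) < 1$, we can fix $p \in (1/\beta, 2)$ with $\sigma^2(1-1/p) < 1$. By \eqref{moment}, $\E_0|R-1|^p \le 1 + \E_0 R^p$ is a finite constant, so the right side of \eqref{main} is $O(n^{1-p\beta}) \to 0$.
\end{proof}

\begin{rem}
Lemma~\ref{lem:main} holds for any $Q \ll P$, and it also yields the classical lower bound for a shift in mean \cite{ingster, dj}. If $Q = \cN(\sqrt{2 r \log n}, 1)$, then $\E_0 R^p = n^{p(p-1)r}$, so all tests are asymptotically powerless when $r < (p\beta - 1)/(p(p-1))$ for some $p \in (1,2]$. With $p = 2$ this reads $r < \beta - 1/2$. For $\beta \ge 3/4$ we may take $p = 1/(1-\sqrt{1-\beta})$, and it reads $r < (1-\sqrt{1-\beta})^2$.
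\end{rem}

\section{Other tests} \label{sec:other}

We write $a_n \gtrsim b_n$ when $b_n = O(a_n)$, and set $\tau = \sqrt{2 \log n}$. The standard estimate $\bar\Psi(x) \sim \sqrt{2/\pi}\, e^{-x^2/2}/x$ as $x \to \infty$ shows that, for fixed $\sigma$,
\begin{equation}\label{tail}
n \bar\Psi(\tau) \to 0, \qquad n \eps \bar\Psi(\tau/\sigma) = n^{1 - \beta - 1/\sigma^2 + o(1)}.
\end{equation}
The exponent $1-\beta-1/\sigma^2$ is positive exactly when $\sigma > 1/\sqrt{1-\beta}$.

For the first two tests we generate the sample under $\cH_1$ as $X_i = \sigma^{B_i} Z_i$, where the $Z_i$ are standard normal, the $B_i$ are Bernoulli with mean $\eps$, and all are independent. The $Z_i$ themselves form a sample from $\cH_0$.

\subsection{The chi-squared test}

\begin{prp}\label{prp:chi2}
If $\beta < 1/2$, the chi-squared test is asymptotically powerful provided that $\liminf |\sigma - 1| > 0$, or that $|\sigma - 1| = n^{-\gamma}$ with $0 < \gamma < 1/2 - \beta$. If $\beta > 1/2$ and $\sigma = O(1)$, it is asymptotically powerless.
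\end{prp}

\begin{proof}
The sum $\sum_i B_i Z_i^2$ has mean $n\eps \to \infty$ and variance at most $3n\eps$, so it equals $n\eps(1+o_P(1))$. As $X_i^2 = Z_i^2 + (\sigma^2-1) B_i Z_i^2$,
\[
\frac{\sum_i X_i^2 - n}{\sqrt{n}} = \frac{\sum_i Z_i^2 - n}{\sqrt{n}} + (\sigma^2 - 1)\, n^{1/2-\beta} (1 + o_P(1)).
\]
The first term on the right is the statistic under $\cH_0$, and it converges in law to $\cN(0,2)$. Under the first set of conditions, $|\sigma^2-1| n^{1/2-\beta}$ exceeds a positive power of $n$, so the critical value $\log n$ gives vanishing risk. Under the second, the last term is $o_P(1)$. The distribution functions under $\cH_0$ and $\cH_1$ then converge to the same continuous limit, hence uniformly, and the risk tends to $1$ for all critical values.
\end{proof}

\subsection{The extremes test}

The moment \eqref{moment} also governs this test, now through H\"older's inequality.

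\begin{prp}\label{prp:extremes}
For $\sigma = n^{-\gamma}$, the extremes test is asymptotically powerful if $\gamma > \beta$ and asymptotically powerless if $0 < \gamma < \beta$. For fixed $\sigma$, it is asymptotically powerful if $\sigma > 1/\sqrt{1-\beta}$ and asymptotically powerless if $\sigma < 1/\sqrt{1-\beta}$.
\end{prp}

\begin{proof}
The test rejects when some $X_i$ falls in $A = \{|x| \le c_n\} \cup \{|x| \ge d_n\}$.

For the positive claims, take $c_n = 1/(n \log n)$ and $d_n = \tau$. The risk is at most $nP(A) + e^{-n\eps Q(A)}$, and $nP(A) \to 0$. If $\sigma = n^{-\gamma}$ with $\gamma > \beta$, then
\[
n\eps Q(A) \ge n \eps \Psi(c_n/\sigma) \gtrsim \min(n^{1-\beta},\, n^{\gamma-\beta}/\log n) \to \infty.
\]
If $\sigma > 1/\sqrt{1-\beta}$ is fixed, then $n \eps Q(A) \to \infty$ by \eqref{tail}.

For the negative claims, consider any level. Under $\cH_0$ the sample avoids each of the two parts of $A$ with probability at least $1/2$, which forces $nP(A) \le 2\log 2$. Rejection under $\cH_1$ requires that some $Z_i$ lie in $A$, or that some $X_i$ with $B_i = 1$ do. Hence the risk is at least $1 - n\eps Q(A)$. If $\sigma = n^{-\gamma}$ with $\gamma < \beta$, then $R \le 1/\sigma$ and $n\eps Q(A) = O(n^{\gamma-\beta}) \to 0$. If $\sigma < 1/\sqrt{1-\beta}$ is fixed, \eqref{moment} provides $p > 1/\beta$ with $\E_0 R^p < \infty$, and
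\[
n\eps Q(A) \le n \eps\, (\E_0 R^p)^{1/p} P(A)^{1-1/p} = O(n^{1/p-\beta}) \to 0. \qedhere
\]
\end{proof}

\subsection{The higher criticism test}

Under the null, \cite{ach} relies on the limit theorem of \citet{jaeschke}. A maximal inequality for the classical martingale of the empirical process (see \cite{sw}) is enough. Under the alternative we apply Chebyshev's inequality at a single point, as in \cite{dj, ach}. The criterion \eqref{criterion} below is a form of one due to \citet{gm}; see also \cite[Section~3]{kotekal}. The saving here is in the choice of the point. The two values $\sigma$ and $\tau$ cover every case, with no exponent to tune. They also cover the range $\gamma \ge \beta$ near zero, which is set aside in the proof given in \cite{ach}.

\begin{prp}\label{prp:hc}
The higher criticism test with critical value $\log n$ has risk tending to $0$ in each of the following cases, where $\gamma > 0$ is fixed:
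\begin{enumerate}
\item[(i)] $\sigma = n^{-\gamma}$ and $\gamma > 2\beta - 1$;
\item[(ii)] $|\sigma - 1| = n^{-\gamma}$ and $\gamma < 1/2 - \beta$;
\item[(iii)] $\sigma \ne 1$ is fixed and $\beta < 1/2$;
\item[(iv)] $\sigma$ is fixed and $\sigma > 1/\sqrt{1-\beta}$.
\end{enumerate}
\end{prp}

\begin{proof}
{\em Under the null.}
Put $M = \sqrt{n}\,(F_n - \Psi)/\bar\Psi$ and $w = \Psi/\bar\Psi$, so that $\E_0 M(x)^2 = w(x)$ and $H^2 = \sup M^2/w$. Given that $|X_i|$ exceeds $x$, it exceeds $y > x$ with probability $\bar\Psi(y)/\bar\Psi(x)$. Thus $(1-F_n)/\bar\Psi$ is a right-continuous martingale in $x$, and so is $M$. By Doob's inequality, for any $a > 0$,
\[
\P_0\Big(\sup_{a \le w \le 2a} M^2/w \ge \log^2 n\Big) \le \P_0\Big(\sup_{w \le 2a} M^2 \ge a \log^2 n\Big) \le \frac{2}{\log^2 n}.
\]
The range $n^{-2} \le w \le n^2$ is covered by $O(\log n)$ such intervals. Since $\Psi \le w$ and $\bar\Psi \le 1/w$, all the $|X_i|$ lie in this range with probability at least $1 - 2/n$. In that event $F_n = 0$ below the range and $F_n = 1$ above it, so that $M^2/w = n \min(w, 1/w) \le 1/n$ outside the range. Therefore $\P_0(H \ge \log n) = O(1/\log n)$.

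\medskip\noindent
{\em Under the alternative.}
For $t > 0$, consider the binomial count $N = nF_n(t)$, and let
\[
s^2 = \Var_0 N = n \Psi(t)\bar\Psi(t), \qquad \Delta = |\E_1 N - \E_0 N| = n\eps\, |\Psi(t/\sigma) - \Psi(t)|.
\]
Since $y(1-y)$ is $1$-Lipschitz on $[0,1]$, we have $\Var_1 N \le s^2 + \Delta$. Suppose that
\begin{equation}\label{criterion}
\Delta/\max(s,1) \ge 2 \log n.
\end{equation}
If $H < \log n$, then $|N - \E_0 N| < s \log n \le \Delta/2$, and so $|N - \E_1 N| > \Delta/2$. By Chebyshev's inequality,
\[
\P_1(H < \log n) \le 4(s^2+\Delta)/\Delta^2 = O(1/\log n).
\]
It is thus enough to choose $t$ so that the left side of \eqref{criterion} exceeds a positive power of $n$.

In cases (i)--(iii), take $t = \sigma$. As $\sigma$ is bounded, $\Delta = n\eps |\Psi(1) - \Psi(\sigma)| \gtrsim n\eps|\sigma-1|$, while $s^2 \le n\Psi(\sigma) \le n\sigma$. Hence
\[
\Delta/\max(s,1) \gtrsim |\sigma - 1| \min\big(n^{1/2-\beta} \sigma^{-1/2},\, n^{1-\beta}\big).
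\]
The resulting exponents are $\min\{(1-2\beta+\gamma)/2,\, 1-\beta\}$ in (i), $1/2-\beta-\gamma$ in (ii), and $1/2-\beta$ in (iii). All are positive.

In case (iv), take $t = \tau$. By \eqref{tail}, $s \to 0$ and $\Delta = n^{1-\beta-1/\sigma^2+o(1)}$, and this exponent is positive too.
\end{proof}

\end{document}
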